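# Local Nonconvexity and the Exact Broadcast Cost of Decentralized Implicit Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized implicit differentiation obtains the Jacobian of a constraint-coupled problem by adding up one matrix per subproblem and solving the resulting coupling system. We determine how much of this communication interaction can remove. We consider densely coupled quadratic problems with $N$ subproblems and $\Lambda$ coupling constraints, solved exactly near a given instance by broadcasting smooth real-valued messages. The answer depends on the number $p$ of negative curvature directions in the subproblems, even though the global problem is strictly convex on its feasible set. First, we give a protocol that saves

$$\max_{0\le k\le \min\{p,\Lambda-p\}} k\,[(N-2)(\Lambda-k-1)-1]$$

real numbers over direct aggregation. For large problems with few parameters and $p\approx\Lambda/2$, this is about half of the total. Second, we prove that no protocol in this model saves more, for any $N\ge2$, $\Lambda$ and $p$. Finally, we show that if messages are computed by arithmetic and at most $s$ square roots, the optimal saving is the same maximum restricted to $k\le s$. In particular, rational messages save nothing.

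## I. Introduction

Gradient methods for bilevel programs differentiate the solution of a lower-level problem at every step. When that problem is spread over many agents, each derivative requires communication, and it is natural to ask how much.

Fuentes Valenzuela, Brown and Pavone [1] split the Jacobian of a constraint-coupled problem into local terms and a coupling term. The coupling term solves a linear system $(\sum_i\partial C_i)\,y=\sum_i q_i$. In their federated scheme, one node collects all the summands. Their validity theorem requires second-order conditions for each subproblem, and they point out that the global conditions do not imply the local ones.

We show that this difference between local and global conditions also governs communication. If the local conditions hold, the coupling matrix is positive definite. If they fail, it can be indefinite, and the agents can then compute the exact Jacobian while up to about half of each $\partial C_i$ is never transmitted. We find the optimal number of messages in every case.

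### A. Related Work

*a) Decentralized differentiation.* The analyses in [1] and in its parallel reverse-mode extension [2] count arithmetic operations. Transmitted numbers have been counted for particular Schur complement solvers, for example for nonconvex power flow [3]. Such counts give upper bounds only.

*b) Communication with real numbers.* Our model is the broadcast version of that of Abelson [4]. For two parties holding $n\times n$ matrices $X$ and $Y$, his method gives an $\Omega(n)$ bound for an entry of $(X+Y)^{-1}$. The closest earlier work is by Luo and Tsitsiklis [5], who obtain $\Omega(n^2)$ for a restricted class of two-party protocols. They also show that interaction does not help to find a root of a sum of two polynomials [6]; our Lemma 5 has a similar flavor. Two-party protocols with polynomial messages are studied in [7], [8]. Other lower bounds for linear systems count bits [9] or matrix-vector products [10]. The saving found here needs at least three parties and irrational messages. To our knowledge, a dependence of the optimal cost on the inertia has not been observed before.

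*c) Indefinite matrices.* Our protocol combines $2\times2$ pivots [11] with a reduction to antitriangular form along isotropic vectors [12]. It also uses the stability of quasidefiniteness under elimination [13]. Lemma 1 is the standard inertia relation for KKT systems [14]. The lower bounds use four known ideas: a constant-rank argument in the style of Flanders [15], the classical normal form of a symmetric matrix under triangular congruence, a special case of the dimension bound for spaces of nilpotent self-adjoint maps [16], and Springer's valuation argument [17]. We prove the versions we need.

### B. Statement of Contributions and Organization

Section II defines the problem and the model. Section III gives the protocol (Theorem 1). Section IV proves a matching lower bound (Theorem 2) and the exact trade-off between messages and square roots (Theorem 3). Section V evaluates the formula and applies it to systems that communicate through global sums. Section VI concludes, and the main proofs are in the Appendix.

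All results concern exact computation with smooth real-valued messages, and a broadcast is counted once. The lower bounds assume that the local terms range over an open set. The protocol needs advance knowledge of one subspace on which the coupling matrix is positive definite and one on which it is negative definite.

### C. Notation

We write $\mathbb S$ for the real symmetric $\Lambda\times\Lambda$ matrices and $\sigma=\Lambda(\Lambda+1)/2$ for the dimension of $\mathbb S$. The $e_j$ are the standard basis vectors, $Df[w]$ is the derivative of $f$ in direction $w$, and *smooth* means $C^\infty$.

Given a nonsingular $A\in\mathbb S$, the *radical* of a subspace $F$ is

$$\operatorname{rad}F=\{x\in F:\ x^TAx'=0\ \text{ for all }x'\in F\}.$$

A subspace is *isotropic* if it equals its radical. Every radical is isotropic. If $A$ has $p$ negative eigenvalues, an isotropic subspace has dimension at most

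$$r:=\min\{p,\Lambda-p\}.$$

## II. Communication in Decentralized Differentiation

### A. Problem Statement

We use the quadratic resource allocation case of the problem in [1], with $N\ge2$ subproblems and $d\ge1$ parameters.

**Problem 1.** Node $i$ holds $Q_i\in\mathbb S$ and $q_i\in\mathbb R^{\Lambda\times d}$. It must compute $D_\theta x_i^\star$ at $\theta=0\in\mathbb R^d$, where $x^\star(\theta)$ solves

$$\min_{x}\ \sum_{i=1}^N\tfrac12x_i^TQ_ix_i\qquad\text{s.t.}\qquad\sum_{i=1}^N(x_i+q_i\theta)=0 .$$

**Assumption 1** (Invertible local Jacobians). Every $Q_i$ is nonsingular.

**Assumption 2** (Global second-order condition). The objective is positive definite on $\{x:\sum_ix_i=0\}$.

At $\theta=0$ the primal and dual solutions are zero. As in [1], the nodes therefore know the solution before they differentiate.

Let $\nu^\star$ be the coupling multiplier and $y=D_\theta\nu^\star$. The local term $\partial C_i$ of [1] is $A_i:=Q_i^{-1}$. The optimality conditions give $D_\theta x_i^\star=-A_iy$, where

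$$Ay=q,\qquad A=\sum_iA_i,\qquad q=\sum_iq_i. \tag{1}$$

A node thus knows its Jacobian if and only if it knows $y$.

Let $p$ be the total number of negative eigenvalues of $Q_1,\dots,Q_N$. The local second-order conditions of [1, Theorem 1] say that $p=0$.

**Lemma 1.** *Under Assumptions 1 and 2, $A$ is nonsingular and has exactly $p$ negative eigenvalues.*

*Proof.* Let $Q=\operatorname{diag}(Q_i)$ and $M=[I\ \cdots\ I]$. The range of $Q^{-1}M^T$ has dimension $\Lambda$ and is $Q$-orthogonal to $\ker M$. By Assumption 2, it meets $\ker M$ only in $0$. Hence $Q$ is congruent to the direct sum of a positive definite matrix and $MQ^{-1}M^T=A$. ∎

The formulas of [1] therefore remain valid when $p>0$. Every $p\in\{0,\dots,\Lambda\}$ occurs: take $Q_1=\operatorname{diag}(-I_p/N,\ I_{\Lambda-p})$ and $Q_i=I$ for $i\ge2$.

### B. Communication Model

The input of node $i$ is $\xi_i=(A_i,q_i)\in\mathcal X:=\mathbb S\times\mathbb R^{\Lambda\times d}$. Let $\Omega\subseteq\mathcal X^N$ be a nonempty open set on which $A$ is nonsingular.

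**Definition 1.** A *protocol of length $m$* on $\Omega$ consists of speakers $i_1,\dots,i_m$ and real messages

$$\mu_t=g_t(\xi_{i_t},\mu_1,\dots,\mu_{t-1}),\qquad t=1,\dots,m,$$

where each $g_t$ is smooth on an open set containing its arguments. It is *correct* if, for every $i$, the pair $(\xi_i,\mu_{\le m})$ determines $y$ on $\Omega$. The *cost* of an instance is the least length of a correct protocol on some neighborhood of it.

Local computation and the number of rounds are unlimited. The model also describes a federated system in which only uploads to a data-free server are charged. A lower bound that holds on every open set applies to branching algorithms too, provided one branch is followed on an open set and is smooth there.

### C. Cost of Direct Aggregation

In the federated scheme of [1], let node $N$ be the central node. Every other node sends $\sigma+\Lambda d$ numbers, and node $N$ broadcasts $y$. The length is

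$$m_0=(N-1)\sigma+N\Lambda d .$$

For integers $0\le k\le\Lambda/2$, define

$$m_k=m_0-k\,[(N-2)(\Lambda-k-1)-1]. \tag{2}$$

## III. Elimination Along Isotropic Vectors

### A. The Protocol

Suppose the nodes agree on a vector $u\ne0$ with $u^TAu=0$. One scalar equation per column of $y$ then determines $y$ modulo the hyperplane $\{x:u^TAx=0\}$. This hyperplane contains $u$, so the nodes can remove two unknowns from (1) for roughly the price of one matrix column.

Let $S_+$ and $S_-$ be $k$-dimensional subspaces, known to all nodes, on which $A$ is positive and negative definite, respectively. After a common change of basis, $S_+$ is spanned by $e_1,e_3,\dots,e_{2k-1}$ and $S_-$ by $e_2,e_4,\dots,e_{2k}$.

**Algorithm 1** (system of size $n$, depth $k$; initially $n=\Lambda$). If $k=0$, use direct aggregation. Otherwise proceed as follows.

1. Each node $i<N$ broadcasts $(A_i)_{11},(A_i)_{12},(A_i)_{22}$. Node $N$ broadcasts the positive root $\zeta$ of $A_{11}+2\zeta A_{12}+\zeta^2A_{22}=0$. Put $u=e_1+\zeta e_2$. Node $N$ computes $\delta=e_2^TAu$.
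2. For $j=3,\dots,n$, each node $i<N$ broadcasts $e_j^TA_iu$, and node $N$ broadcasts $c_j=e_j^TAu/\delta$. Let $W$ have columns $e_j-c_je_2$.
3. Each node $i<N$ broadcasts $u^Tq_i$. Node $N$ broadcasts $\gamma=u^Tq/\delta$.
4. The nodes recursively solve, with size $n-2$ and depth $k-1$, the system with local terms
$$A_i'=W^TA_iW,\qquad q_i'=W^T(q_i-A_ie_2\gamma).$$
Call its solution $y'$, and put $\bar y=Wy'+e_2\gamma$.
5. Each node $i<N$ broadcasts $e_2^T(q_i-A_i\bar y)$. Node $N$ broadcasts $\alpha=e_2^T(q-A\bar y)/\delta$. All nodes output $y=\bar y+u\alpha$.

The saving comes from the $n-2$ numbers $W^TA_ie_2$, which are used locally and never sent.

### B. Theoretical Guarantees

**Theorem 1** (Upper bound). *On the set of all inputs for which $A$ is nonsingular, positive definite on $S_+$ and negative definite on $S_-$, Algorithm 1 is a correct protocol of length $m_k$. It uses only arithmetic operations and $k$ square roots.*

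See Appendix A for the proof. If $A$ has $p$ negative eigenvalues, its eigenvectors supply subspaces $S_\pm$ for every $k\le r$. The same subspaces work for all nearby instances. In a bilevel method, they could be taken from an earlier outer iteration and kept as long as the two sign conditions hold.

## IV. Optimality

### A. The Lower Bound

**Theorem 2** (Lower bound). *Let $\Omega\subseteq\mathcal X^N$ be any nonempty open set on which $A$ is nonsingular with $p$ negative eigenvalues. Every correct protocol on $\Omega$ has length at least $\min_{0\le k\le r}m_k$.*

A proposed $y$ can be checked with only $N\Lambda d$ messages, namely the residuals $A_iy-q_i$. The proof, in Appendix B, therefore has to use the order in which information is revealed.

As the messages arrive, the directions in which one column of $y$ can still vary form a decreasing chain of subspaces. Perturbations that the protocol never detects, and that cancel in the sum, must map each subspace of this chain into the next. By symmetry, this is possible only when the chain has nonzero radicals. The proof then accounts exactly for the messages needed to produce those radicals.

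Assumptions 1 and 2 and the value of $p$ are stable under small perturbations. Lemma 1 and Theorems 1 and 2 thus give the main result.

**Corollary 1** (Exact cost). *Every instance of Problem 1 that satisfies Assumptions 1 and 2 has cost exactly*

$$(N-1)\frac{\Lambda(\Lambda+1)}2+N\Lambda d-\max_{0\le k\le\min\{p,\Lambda-p\}}k\,[(N-2)(\Lambda-k-1)-1].$$

The differences $m_{k-1}-m_k=(N-2)(\Lambda-2k)-1$ are nonincreasing in $k$. Direct aggregation is therefore suboptimal if and only if $0<p<\Lambda$ and $(N-2)(\Lambda-2)\ge2$.

### B. The Role of Square Roots

The Jacobian is a rational function of the data, but Algorithm 1 takes square roots. We show that they cannot be avoided.

Say that a protocol *uses at most $s$ square roots* if its messages are computed by straight-line programs with real constants, the four arithmetic operations, and at most $s$ square roots in total over all nodes. Divisors must be nonzero and radicands positive on $\Omega$.

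**Theorem 3** (Messages versus square roots). *In the setting of Theorem 2, a correct protocol that uses at most $s$ square roots has length at least*

$$\min_{0\le k\le\min\{r,s\}}m_k .$$

*This length is attained on a neighborhood of every point of $\Omega$.*

Appendix C contains the proof. Taking $s=0$ shows that the scheme of [1] is optimal among rational protocols, whatever the inertia.

## V. Consequences

### A. Size of the Saving

For $N=4$, $\Lambda=3$ and $d=p=1$, direct aggregation sends $3\cdot9+3=30$ numbers. Algorithm 1 sends $3\cdot8+5=29$, and 28 are not enough.

The table evaluates Corollary 1 for $N=100$, $\Lambda=50$ and $d=1$.

| $p$ | Cost | Fraction of $m_0$ |
|---|---|---|
| 0 or 50 | 131,225 | 1.00 |
| 1 or 49 | 126,522 | 0.96 |
| 5 or 45 | 109,670 | 0.84 |
| 10 or 40 | 93,015 | 0.71 |
| 25 | 72,449 | 0.55 |

In the last row, only 25 of the 5,000 local Hessian eigenvalues are negative. If $N,\Lambda\to\infty$ with $d=o(\Lambda)$ and $p/\Lambda\to\beta$, the fraction tends to $1-2\beta(1-\beta)$.

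### B. Global Sums

Many parallel and federated systems communicate through *global sums*. Each node evaluates a smooth real function of its input and of the earlier sums, and all nodes learn the total. Direct aggregation uses $\sigma+\Lambda d$ such sums.

**Corollary 2.** *Let $N>\sigma$. Near any instance of Problem 1 satisfying Assumptions 1 and 2, the least number of global sums from which every node can compute its Jacobian is*

$$\sigma+\Lambda d-r(\Lambda-r-1).$$

*Proof.* Put $h=r(\Lambda-r-1)$. In Algorithm 1, the messages of nodes $i<N$ serve only to form totals over all $N$ nodes. Given those totals, every node can compute the messages of node $N$. With depth $r$, there are $\sigma+\Lambda d-h$ totals, by the count in Appendix A.

Conversely, $\ell$ sums can be simulated by $N\ell$ broadcasts. For $0\le k\le r$ we have $0\le k(\Lambda-k-1)\le h$, so Theorem 2 gives $N\ell\ge m_0-Nh$. Hence $\ell\ge\sigma+\Lambda d-h-\sigma/N$. The claim follows because $\ell$ is an integer and $\sigma/N<1$. ∎

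## VI. Conclusion

For densely coupled quadratic problems, we have found the exact number of smooth real-valued broadcasts needed for decentralized implicit differentiation near a given instance. Negative local curvature can lower this number by a factor approaching two. Each step of the saving requires one more square root.

The saving depends on counting a broadcast once: in each step a node $i<N$ sends $n-2$ fewer numbers but receives $n-1$ more. We have not analyzed rounding errors or approximate Jacobians. The exact cost for sparse or low-rank indefinite local terms remains open.

## Appendix

### A. Proof of Theorem 1

We use induction on $k$. The case $k=0$ is direct aggregation.

*The step is well defined.* Since $A_{11}>0>A_{22}$, the quadratic in step 1 has exactly one positive root. This root is simple, so it depends smoothly on $A$, and $\delta=A_{12}+\zeta A_{22}\ne0$. By construction,

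$$u^TAu=0,\qquad u^TAW=0. \tag{3}$$

In the basis $(u,W,e_2)$, the matrix $A$ is block antitriangular with antidiagonal blocks $\delta$, $A'=W^TAW$ and $\delta$. Hence $A'$ is nonsingular.

*The sign conditions persist.* Identify $\mathbb R^{n-2}$ with the span of $e_3,\dots,e_n$. For $x$ in this span, add a multiple of $u$ to $Wx$ to obtain $\hat x$ with $e_2^TA\hat x=0$. By (3), $u^TA\hat x=0$, so $e_1^TA\hat x=0$. Also by (3), $\hat x^TA\hat x=x^TA'x$. Writing $\hat x=x+ae_1+be_2$, we get

$$\begin{aligned}(x+ae_1)^TA(x+ae_1)&=x^TA'x+b^2A_{22}\le x^TA'x,\\ (x+be_2)^TA(x+be_2)&=x^TA'x+a^2A_{11}\ge x^TA'x.\end{aligned}$$

Thus $A'$ is positive definite on the span of $e_3,e_5,\dots,e_{2k-1}$ and negative definite on the span of $e_4,e_6,\dots,e_{2k}$. The induction hypothesis applies in step 4.

*The output is correct.* By (3), steps 3, 4 and 5 make $u^T(Ay-q)$, $W^T(Ay-q)$ and $e_2^T(Ay-q)$ vanish, respectively. Therefore $Ay=q$.

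*The length is $m_k$.* Outside the recursive call, each node $i<N$ sends $n+1+2d$ numbers, and node $N$ sends $n-1+2d$. Under direct aggregation, raising the size from $n-2$ to $n$ adds $2n-1+2d$ and $2d$ numbers, respectively. Each node $i<N$ thus saves $n-2$, and node $N$ spends $n-1$ more. The net saving is $(N-2)(n-2)-1$.

Now sum over $n-2=\Lambda-2j$ for $j=1,\dots,k$. Each node $i<N$ saves $k(\Lambda-k-1)$, and the total length is (2). Each level of the recursion takes one square root. ∎

### B. Proof of Theorem 2

Fix a correct protocol of length $m$. To *shrink* $\Omega$ is to replace it by a nonempty open subset, which preserves correctness. A smooth matrix function has constant rank on the open set where its rank is maximal. By shrinking, we may therefore assume that any finite list of kernels and images has constant dimensions and smooth bases. We shrink only finitely many times.

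**1) Undetected directions.** For $0\le t\le m$, let $T_t^i(\xi)\subseteq\mathcal X$ be the common kernel of the partial derivatives $\partial_{\xi_i}g_{t'}(\xi_i,\mu_{<t'})$, over all $t'\le t$ with $i_{t'}=i$.

We have $T_0^i=\mathcal X$. At each step only the speaker's space can change, and it loses at most one dimension. The space $T_t^i$ depends only on $\xi_i$ and $\mu_{\le t}$. The chain rule and induction on $t$ give

$$\ker D\mu_{\le t}=T_t^1\times\dots\times T_t^N. \tag{4}$$

Shrink $\Omega$ so that every $T_t^i$ has constant dimension. Any vector in $T_t^j(\xi)$ then extends locally to a smooth vector field with values in $T_t^j$ that moves only $\xi_j$. Call an integral curve of such a field a *$(j,t)$-curve*. It keeps $\mu_{\le t}$ and all $\xi_i$ with $i\ne j$ fixed. Consequently,

$$T_t^i\text{ is constant along every }(j,t)\text{-curve with }j\ne i. \tag{5}$$

Along a $(j,m)$-curve, the other nodes see no change. Since $N\ge2$, correctness implies that $y$ is constant along it. The derivative of $y$ in a direction $(E,f)$ of node $j$ is $A^{-1}(f-Ey)$. Hence

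$$T_m^j=\{(E,Ey):E\in K_j\}$$

for a subspace $K_j(\xi)\subseteq\mathbb S$. By (4) and rank-nullity,

$$m\ge N(\sigma+\Lambda d)-\sum_j\dim K_j. \tag{6}$$

Let $\mathcal R$ be the space of tuples $(E_1,\dots,E_N)\in K_1\times\dots\times K_N$ with $\sum_jE_j=0$. Then

$$\sum_j\dim K_j=\dim\mathcal R+\dim(K_1+\dots+K_N). \tag{7}$$

We bound the two terms on the right.

**2) The flag of the protocol.** Let $z$ be the first column of $y$. Put

$$Y_t^i=Dz[T_t^i],\qquad Y_t=\sum_iY_t^i=Dz[\ker D\mu_{\le t}],$$

and shrink $\Omega$ so that these spaces have constant dimensions.

The $Y_t$ decrease from $Y_0=\mathbb R^\Lambda$ to $Y_m=0$, losing at most one dimension per step. The distinct ones form a complete flag $0=F_0\subset F_1\subset\dots\subset F_\Lambda=\mathbb R^\Lambda$, which depends smoothly on $\xi$. Define

$$\mathcal L=\{E\in\mathbb S:\ A^{-1}EF_l\subseteq F_{l-1}\ \text{ for }l=1,\dots,\Lambda\}.$$

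**Lemma 2.** $\mathcal R\subseteq\mathcal L^N$.

*Proof.* We first show that, for all $t$,

$$A^{-1}EY_t^j\subseteq Y_t^i\qquad\text{if }E\in K_i\text{ and }j\ne i. \tag{8}$$

Let $v\in Y_t^j$, and take a $(j,t)$-curve $\xi(\tau)$ through $\xi$ with $\dot z(0)=v$. By (5), $T_t^i$ is a fixed space along this curve. It contains $(E,Ey(0))$. The derivative of $z$ in that direction at $\xi(\tau)$ is

$$A(\tau)^{-1}E\,(z(0)-z(\tau))\in Y_t^i(\xi(\tau)).$$

Divide by $-\tau$ and let $\tau\to0$. The space $Y_t^i$ has constant dimension and so varies continuously. We obtain $A^{-1}Ev\in Y_t^i$, which proves (8).

Now take $(E_1,\dots,E_N)\in\mathcal R$ and fix $i$. Put $Z=A^{-1}E_i$ and $Y_t^{-i}=\sum_{j\ne i}Y_t^j$. From (8) and $E_i=-\sum_{j\ne i}E_j$,

$$ZY_t^{-i}\subseteq Y_t^i,\qquad ZY_t^i\subseteq Y_t^{-i}\qquad\text{for all }t.$$

At step $t$, at least one of $Y^i$ and $Y^{-i}$ is unchanged. Call it $V$, and denote the other by $V'_{t-1}\supseteq V'_t$. The inclusions at time $t$ give $ZV\subseteq V'_t$. Those at time $t-1$ give $ZV'_{t-1}\subseteq V$. Thus $ZY_{t-1}\subseteq Y_t$ for every $t$, and $E_i\in\mathcal L$. ∎

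**3) A normal form.** After shrinking $\Omega$, there is a smooth basis $B=[b_1\cdots b_\Lambda]$ such that

$$F_l=\operatorname{span}(b_1,\dots,b_l)\ \text{ for all }l,\qquad B^TAB\ \text{ is constant on }\Omega. \tag{9}$$

To construct it, start from any smooth basis adapted to the flag. Let $j$ be the least index for which $b_1^TAb_j$ is not identically zero. Shrink $\Omega$ so that this function is nonzero and has constant sign.

- If $j=1$, scale $b_1$ so that $b_1^TAb_1=\pm1$. Subtract multiples of $b_1$ from the other vectors to make them $A$-orthogonal to $b_1$.
- If $j>1$, scale $b_j$ so that $b_1^TAb_j=1$. Subtract multiples of $b_j$ from the later vectors to make them $A$-orthogonal to $b_1$. Then subtract multiples of $b_1$ from $b_2,\dots,b_\Lambda$ so that $b_j^TAb_l=0$ for all $l>1$. As $b_1^TAb_1=0$, this last operation does not change the products with $b_1$.

All these operations are smooth and preserve the flag. They split off a constant nonsingular block of size one or two. Repeating them on the remaining indices gives (9).

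**Lemma 3.** *If $E\in\mathcal L$ and $E'\in K_j$, then $\operatorname{tr}(A^{-1}EA^{-1}E')=0$. In particular,*

$$\dim(K_1+\dots+K_N)\le\sigma-\dim\mathcal L.$$

*Proof.* Take a $(j,m)$-curve through $\xi$ with $\dot A(0)=E'$. We claim that the flag is constant along it for small times.

Fix $t$, and let $\Phi$ be the level set of $\mu_{\le t}$ through $\xi$. It is a manifold, and $z|_\Phi$ has constant rank $\dim Y_t$. By the constant rank theorem, $z$ maps a neighborhood of $\xi$ in $\Phi$ onto a submanifold of $\mathbb R^\Lambda$ whose tangent space at $z(\xi')$ is $Y_t(\xi')$. The curve stays in $\Phi$ and keeps $z$ fixed, so it keeps $Y_t$ fixed. This proves the claim.

It follows that $H=\dot BB^{-1}$ maps each $F_l$ into itself. Differentiating $B^TAB$ gives $E'=-(H^TA+AH)$, and so

$$\operatorname{tr}(A^{-1}EA^{-1}E')=-2\operatorname{tr}(A^{-1}EH).$$

The matrix $A^{-1}EH$ maps each $F_l$ into $F_{l-1}$, so its trace is zero. The dimension bound holds because the bilinear form in the statement is nondegenerate on $\mathbb S$. ∎

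**4) The largest radical.** By (9), each $\operatorname{rad}F_l$ has constant dimension and varies smoothly. Let $U=\operatorname{rad}F_{l_0}$ be one of largest dimension, and put $k=\dim U$. Since $U$ is isotropic, $k\le r$.

**Lemma 4.** *We have $\dim\mathcal L\le k(\Lambda-k)$. Moreover, $Auu^TA\in\mathcal L$ for every $u\in U$.*

*Proof.* Let $\mathcal L_l=\{E\in\mathcal L:EF_l=0\}$, so that $\mathcal L_0=\mathcal L$ and $\mathcal L_\Lambda=0$. For $E\in\mathcal L_l$, the vector $A^{-1}Eb_{l+1}$ lies in $F_l$. It is $A$-orthogonal to $F_l$ because $E$ is symmetric. This defines a linear map $\mathcal L_l\to\operatorname{rad}F_l$ with kernel $\mathcal L_{l+1}$. Hence

$$\dim\mathcal L\le\sum_{l=0}^{\Lambda-1}\dim\operatorname{rad}F_l\le\sum_{l=0}^{\Lambda-1}\min\{l,\Lambda-l,k\}=k(\Lambda-k).$$

For $u\in U$, the matrix $uu^TA$ vanishes on $F_{l_0}$ and has range in $F_{l_0}$. It therefore maps each $F_l$ into $F_{l-1}$. ∎

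Lemmas 3 and 4 together give

$$u^TEu=0\qquad\text{for all }u\in U,\ E\in K_i,\ i=1,\dots,N. \tag{10}$$

**5) The price of an isotropic vector.**

**Lemma 5.** *Let $u(\xi)\in U(\xi)$ be smooth and nowhere zero. After shrinking $\Omega$, there are a node $j$ and a smooth vector $v(\xi)$ such that, at every point,*

- *$u^TAv\ne0$;*
- *$v^TEv=0$ whenever $i\ne j$, $E\in K_i$ and $Eu=0$.*

*Proof.* Call node $i$ *settled at time $t$* if $u^TEu=0$ for all $(E,f)\in T_t^i$. Shrink $\Omega$ so that, for each $i$ and $t$, this holds either everywhere or nowhere.

No node is settled at time $0$. By (10), all are settled at time $m$. At each step only the speaker can change status. So there is a time $t$ at which exactly one node $j$ is unsettled.

After shrinking again, choose a smooth field $w=(E',f')\in T_t^j$ with $u^TE'u\ne0$, and put $v=Du[w]$. Differentiating the identity $u^TAu=0$ gives

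$$2u^TAv=-u^TE'u\ne0 .$$

Now let $i\ne j$ and $E\in K_i(\xi)$ with $Eu(\xi)=0$. Follow the integral curve of $w$ from $\xi$. By (5), the fixed vector $(E,Ey(0))$ stays in $T_t^i$. Node $i$ is settled at time $t$, so

$$0=u(\tau)^TEu(\tau)=(u(\tau)-u(0))^TE\,(u(\tau)-u(0)).$$

Dividing by $\tau^2$ and letting $\tau\to0$ gives $v^TEv=0$. ∎

**Lemma 6.** *After shrinking $\Omega$, we have $\dim\mathcal R\le(N-1)(\dim\mathcal L-k)$.*

*Proof.* We construct smooth vectors $v_1,\dots,v_k$ such that the functionals $x\mapsto x^TAv_l$ are linearly independent on $U$. Suppose $v_1,\dots,v_{l-1}$ are given, with $l\le k$. The common kernel of their functionals in $U$ has constant positive dimension. After shrinking, it contains a smooth, nowhere zero $u$. Apply Lemma 5 to this $u$ to obtain $v_l$. Its functional is independent of the earlier ones because $u^TAv_l\ne0$.

Fix a point of the final $\Omega$. Let $u_1,\dots,u_k$ be the basis of $U$ dual to these functionals, and put

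$$\mathcal D=\operatorname{span}\{Au_lu_l^TA:\ l=1,\dots,k\}.$$

By Lemma 4, $\mathcal D\subseteq\mathcal L$. A matrix $E=\sum_l\alpha_lAu_lu_l^TA$ satisfies $EU=0$ and $v_l^TEv_l=\alpha_l$. In particular, $\dim\mathcal D=k$.

Suppose $(E_1,\dots,E_N)\in\mathcal R\cap\mathcal D^N$. For each $l$, Lemma 5 gives $v_l^TE_iv_l=0$ for all $i$ but one. It holds for the remaining index too, because $\sum_iE_i=0$. Thus every $E_i$ is zero.

The zero-sum tuples in $\mathcal L^N$ form a space of dimension $(N-1)\dim\mathcal L$, which contains $\mathcal R$ by Lemma 2. The zero-sum tuples in $\mathcal D^N$ form a subspace of dimension $(N-1)k$ that meets $\mathcal R$ only in $0$. The bound follows. ∎

**6) The count.** Substituting Lemmas 3, 6 and 4 into (7), and using $N\ge2$,

$$\begin{aligned}\sum_j\dim K_j&\le\sigma+(N-2)\dim\mathcal L-(N-1)k\\&\le\sigma+k\,[(N-2)(\Lambda-k-1)-1].\end{aligned}$$

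By (6), $m\ge m_k$. Since $k\le r$, Theorem 2 follows. ∎

### C. Proof of Theorem 3

Theorem 1 shows that the stated length is attained. For the lower bound, we may take $\Omega$ connected. Appendix B yields an integer $k\le r$ and a time $t$ such that $m\ge m_k$ and $\dim\operatorname{rad}Y_t=k$ on a nonempty open set. It remains to show that $k\le s$. We may assume $s<\Lambda$.

*The radical is defined over a small field.* Every quantity computed by the protocol is real analytic on $\Omega$. We work in the fraction field of the real analytic functions on $\Omega$. Let $\mathbb F_0=\mathbb R(\xi)$ be the subfield of rational functions, and let $\mathbb F$ be obtained from it by adjoining the square roots. Then $[\mathbb F:\mathbb F_0]\le2^s$. The field $\mathbb F$ is closed under partial differentiation, because $\partial\sqrt f=\partial f/(2\sqrt f)$.

The matrices $D\mu_{\le t}$, $Dz$ and $A$ therefore have entries in $\mathbb F$. The radical of $Y_t=Dz[\ker D\mu_{\le t}]$ can be computed from them by Gaussian elimination over $\mathbb F$. The result agrees with the pointwise radical outside the zero sets of finitely many nonzero analytic functions, and these sets are nowhere dense. Hence $A$ has an isotropic subspace of dimension $k$ in $\mathbb F^\Lambda$.

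*Such a subspace has dimension at most $s$.* Over $\mathbb F_0$, factor

$$A=L\operatorname{diag}(a_1,\dots,a_\Lambda)L^T$$

with $L$ unit lower triangular. Consider the $a_j$, the entries of $L$ below the diagonal, and the coordinates of $A_1,\dots,A_{N-1},q_1,\dots,q_N$. They generate $\mathbb F_0$ over $\mathbb R$, and their number equals its transcendence degree. So they are algebraically independent.

Assign to each nonzero polynomial in these generators its lexicographically least exponent vector in $(a_1,\dots,a_\Lambda)$. This defines a valuation $\operatorname{val}$ on $\mathbb F_0$ with value group $\mathbb Z^\Lambda$ and $\operatorname{val}(a_j)=e_j$.

We use a standard fact [18, Ch. 3]: a valuation extends to any finite field extension, and the index of the old value group in the new one is at most the degree of the extension. Let $\Gamma$ be the value group of an extension to $\mathbb F$. It is torsion-free and contains $\mathbb Z^\Lambda$ with index at most $2^s$. Thus $\Gamma\cong\mathbb Z^\Lambda$, and $\Gamma/2\Gamma$ has dimension $\Lambda$ over $\mathbb Z/2\mathbb Z$.

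The classes of $e_1,\dots,e_\Lambda$ span a subspace of $\Gamma/2\Gamma$ of codimension at most $s$. So there is a set $J$ of $\Lambda-s$ indices whose classes are pairwise distinct.

Let $x\in\mathbb F^\Lambda$ be nonzero and supported on $J$. The nonzero terms of $\sum_{j\in J}a_jx_j^2$ have valuations $e_j+2\operatorname{val}(x_j)$. These are pairwise distinct, so the sum is nonzero. An isotropic subspace of $\operatorname{diag}(a_1,\dots,a_\Lambda)$ therefore meets the vectors supported on $J$ only in $0$, and has dimension at most $s$. The same holds for the congruent matrix $A$, so $k\le s$. ∎
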